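\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Hardness of pure-state tomography from informationally complete Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A list of Pauli observables is informationally complete for pure states if no two pure states share its expectation values.
Numerical evidence and partial results have suggested that such a list also separates each pure state from all mixed states, which would make reconstruction a convex problem.
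We show that this is false, by an explicit ten-qubit example.
It remains false for lists of nearly optimal size that determine all states of any fixed rank, with a dimension-free restricted isometry constant.
We then prove that no other efficient method can take the place of convex programming.
Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time polynomial in the Hilbert space dimension $d$ reconstructs pure states from exact, informationally complete Pauli data.
This holds even for lists with $d^{1+\varepsilon}$ observables and restricted condition number $d^{\varepsilon}$, for every fixed $\varepsilon>0$.
\end{abstract}

\maketitle

\section{Introduction}

A protocol for quantum state tomography (QST) has two requirements to meet:
$(i)$ the data must determine the state, and
$(ii)$ an algorithm must find the state in reasonable time.
For low-rank states and \emph{random} Pauli observables, compressed sensing meets both at once \cite{gross,liu}.
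The state can then be computed by convex programming or, at a much lower cost per iteration, by the projected factored gradient descent (\texttt{ProjFGD}) of Kyrillidis \emph{et al.} \cite{kyr}.

An experimenter who designs a list of observables would like $(i)$ to imply $(ii)$.
Kyrillidis \emph{et al.} conjecture that their guarantees extend to measurements that are informationally complete for low-rank states.
For Pauli observables there has been a specific reason for optimism.
In the computations of Zhang, Zhu and Zeng \cite{zzz}, every Pauli list that determined pure states among pure states also determined them among \emph{all} states.
Li, Sun and Zeng recently proved this equivalence in special cases \cite{lsz}.
If it held in general, a semidefinite program would invert every informationally complete Pauli measurement.

We answer both questions in the negative.
Theorem~\ref{thm:sep} disproves the equivalence unconditionally.
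Theorem~\ref{thm:hard} shows that inverting an informationally complete Pauli measurement is NP-hard under randomized reductions.
Here ``efficient'' has the generous meaning of polynomial in $d=2^n$, for $n$ qubits, so the obstacle is not the size of the Hilbert space.

The difficulty is specific to Pauli lists.
With general observables, one can hide a single direction $\rho-\sigma$ and measure everything orthogonal to it.
A Pauli list that misses $\rho-\sigma$ must miss \emph{every} Pauli operator in its expansion, and the span of those operators tends to contain a difference of two pure states.
Our main tool is a structure lemma that excludes all low-rank matrices from certain large spans of Pauli operators.

\section{Quantum state tomography setup}

Let $P_1,\dots,P_m$ be $n$-qubit Pauli observables, with repetitions allowed, and let $d=2^n$.
The sensing map is $\M(H)_i=\tr(P_iH)$, and the data are $y=\M(\rho_\star)$ for an unknown pure state $\rho_\star$.

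\begin{definition}[Completeness \cite{chen,baldwin}]
The list is \emph{rank-$r$ complete} if $\M$ is injective on states of rank at most $r$.
It is \emph{strictly complete} if $\M(\rho)\ne\M(\sigma)$ for every pure state $\rho$ and every state $\sigma\neq\rho$.
\end{definition}

Rank-one completeness and strict completeness are also known as UDP and UDA, respectively.
The next definition measures how stable completeness is.

\begin{definition}[Restricted condition number]
The number $\kappa_R$ is the ratio of the largest to the smallest value of $\|\M(H)\|_2^2/\|H\|_F^2$ over nonzero complex matrices $H$ of rank at most $R$.
\end{definition}

If $\kappa_R$ is finite, a multiple of $\M$ has the restricted isometry property (RIP) with constant $\delta_R=(\kappa_R-1)/(\kappa_R+1)<1$.
If $\kappa_{2r}$ is finite, the list is rank-$r$ complete.
We use the following known result on random lists.

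\begin{theorem}[Liu \cite{liu}]\label{thm:liu}
There is an absolute constant $C_0$ with the following property.
If $m\ge C_0Rdn^6$ Pauli observables are drawn independently and uniformly, then with probability at least $0.99$,
\[
\tfrac12\|H\|_F^2\le \tfrac dm\|\M(H)\|_2^2\le\tfrac32\|H\|_F^2
\qquad\text{for all complex $H$ of rank at most $R$.}
\]
\end{theorem}

The two standard estimators are the convex program and its factored version \cite{kyr}:
\begin{align}
&\text{minimize}\quad \|y-\M(\rho)\|_2^2 &&\text{subject to}\quad \rho\succeq0,\ \tr\rho\le1, \label{eq:cvx}\\
&\text{minimize}\quad \|y-\M(\phi\phi^\dagger)\|_2^2 &&\text{subject to}\quad \phi\in\C^d,\ \|\phi\|_2\le1. \label{eq:fac}
\end{align}

\section{Limits of informational completeness}

\emph{The common construction:}
We split the qubits into $K$ equal blocks and choose a set $\Z$ of Pauli operators on one block.
We measure every string that has a factor in $\Z$.
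We show that a low-rank matrix invisible to these strings is built, on all but a few blocks, from solutions of the quadratic equations $\phi^\top P\phi=0$, $P\in\Z$.
A small number of further strings then suffice to detect it.
The two theorems come from two choices of $\Z$ and of these further strings.

\subsection{Failure of convex programming}

\begin{theorem}[Completeness does not imply strict completeness]\label{thm:sep}
\
\begin{enumerate}
\item[$(i)$] There is a set of ten-qubit Pauli observables that is rank-one complete but not strictly complete.
\item[$(ii)$] For every $R\ge2$ there is a constant $C$ such that, for all large $n$, some list of at most $Cdn^6$ Pauli observables has $\kappa_R\le C$ and is not strictly complete.
\end{enumerate}
In both cases, some pure state has the same data as a mixed state orthogonal to it.
\end{theorem}

Thus no fixed order of completeness rescues positivity, even when it is stable uniformly in $n$.
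For that pure state, \eqref{eq:cvx} has a minimizer of fidelity zero, whereas the minimizer of \eqref{eq:fac} is unique up to phase and correct.
The proof is in Appendix~\ref{app:sep}.

\subsection{Failure of every efficient algorithm}

It is natural to ask next for an algorithm that finds the minimizer of \eqref{eq:fac}.

\begin{theorem}[Hardness of complete Pauli tomography]\label{thm:hard}
There is an absolute constant $c>0$ for which the following holds.
Fix $R\ge2$ and $\varepsilon>0$.
Consider inputs that consist of a Pauli list with
\[
m\le d^{1+\varepsilon},\qquad \kappa_R\le d^{\varepsilon},
\]
and the exact data of a pure state $\rho_\star$, given as rationals of $O(n)$ bits.
Suppose that, on every such input, a randomized algorithm running in time $\mathrm{poly}(d)$ returns $\widehat\rho$ with $\|\widehat\rho-\rho_\star\|_1\le c$, with probability at least $2/3$.
Then:
\begin{enumerate}
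\item[$(i)$] if $R=2$, we have $\mathsf{NP}=\mathsf{RP}$;
\item[$(ii)$] for any $R$, satisfiability instances of size $N$ can be solved in randomized time $N^{O(\log N)}$.
\end{enumerate}
\end{theorem}

The promise concerns \emph{all} matrices of rank at most $R$, not only the state to be recovered.
Moreover, $\|\M(H)\|_2\ge1$ when $H$ is an eigenstate of $P_1$.
Hence $\|\M(H)\|_2^2\ge d^{-\varepsilon}\|H\|_F^2$ on that whole class, and polynomially many shots would suffice for an estimator with unlimited running time.
The obstruction is computational.

Under these complexity assumptions, Theorem~\ref{thm:hard} refutes the conjecture of \cite{kyr}, read as efficient global recovery from rank-$r$ complete measurements.
It also locates the difficulty.
The local convergence theorem of \cite{kyr} allows any $\delta_4<1$, with a basin radius and a contraction gap of order $1/\kappa_4$.
What cannot be done efficiently is the initialization.
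The proof is in Appendices~\ref{app:inst}--\ref{app:rigid} and~\ref{app:cond}.

\section{Related work}

Chen \emph{et al.} \cite{chen} show that UDP and UDA differ for general observables, and that they coincide under certain symmetry conditions.
Baldwin, Deutsch and Kalev \cite{baldwin} develop the bounded-rank versions and their connection with convex estimation.
For Pauli observables, Ma \emph{et al.} \cite{ma} determine minimal strictly complete sets on two and three qubits.
The closest works to ours are the numerical study \cite{zzz} and the recent paper \cite{lsz}, which proves the equivalence when, for example, the omitted observables commute.
To our knowledge, the general question was open.

A sufficiently small RIP constant does imply strict completeness \cite{kalev}.
Sharp constants are known for nuclear norm minimization \cite{cai} and for factored landscapes \cite{mcrae}.
The matching counterexamples are general linear maps, and they concern particular estimators.

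Fickus \emph{et al.} \cite{fickus} prove NP-hardness of phase retrieval for ensembles that determine almost every signal.
Meiburg \cite{meiburg} proves hardness of maximum-likelihood estimation over pure states.
Neither result is for Pauli lists that determine every pure state.

Several of our ingredients have precedents.
Extracting commuting matrices from a low-rank moment matrix is the flat extension method of Curto and Fialkow \cite{curto}.
A related argument shows that low-rank states with positive partial transpose are separable \cite{hlvc}.
Low-rank moment matrices appear in hardness reductions in the work of Khot and Saket \cite{khot}.
Supports with few additive relations were used by Bonami, Garrig\'os and Jaming \cite{bonami} in the radar ambiguity problem.
Appendix~\ref{app:cond} uses Robinson's field of asymptotic numbers \cite{robinson}.

\section{Explicit examples}\label{sec:ex}

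\subsection{A complete list that is not strictly complete}

On five qubits, let
\[
w=\tfrac1{\sqrt6}\Big(|0\rangle+\sum_{i=1}^5|e_i\rangle\Big),\qquad
\rho=ww^\top,\qquad Q=Z_1Z_2,\qquad \tau_\pm=\tfrac1{32}(I\pm Q),
\]
where the $e_i$ are the bit strings of weight one.
Then $\tr(Q\rho)=1/3$.
Let $T$ be the set of five-qubit Pauli operators, other than $Q$, with nonzero expectation in $w$.
Measure all ten-qubit Pauli observables that are not of the form $P\otimes P'$ with $P,P'\in T$.
One may add the identity to the list.
Appendix~\ref{app:sep} shows that this list is rank-one complete.

Now consider the mixed state
\[
\sigma=\tfrac13(\rho\otimes\tau_++\tau_+\otimes\rho)
+\tfrac19(\tau_+\otimes\tau_-+\tau_-\otimes\tau_++\tau_-\otimes\tau_-).
\]
Expanding gives
\begin{equation}\label{eq:twin}
\rho\otimes\rho-\sigma=\big(\rho-\tfrac13\tau_+\big)^{\otimes2}-\tfrac19(\tau_++\tau_-)^{\otimes2}.
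\end{equation}
Both $\rho-\frac13\tau_+$ and $\tau_++\tau_-$ lie in the span of $T$.
So $\rho\otimes\rho$ and $\sigma$ have the same data.

\subsection{A strictly complete list with spurious minima}

For strictly complete lists, convex estimation over states is exact.
An elementary example shows that the landscape of \eqref{eq:fac} can still be bad.
Take $n\ge6$, and measure $I,Z_1,\dots,Z_n$ and all non-diagonal Pauli observables.
Put $\chi(x)=(1,(-1)^{x_1},\dots,(-1)^{x_n})$.
The kernel consists of the diagonal matrices $h$ with $\sum_xh_x\chi(x)=0$.
No such real $h$ has exactly one positive entry, since the $\chi(x)$ are vertices of a cube.
So the list is strictly complete.

For $\rho_\star=|0\rangle\langle0|$ and $p_x=|\phi_x|^2$, the objective of \eqref{eq:fac} is
\[
d\sum_{x\ne x'}p_xp_{x'}+\Big\|\sum_xp_x\chi(x)-\chi(0)\Big\|_2^2 .
\]
Fix $x$ of weight $0<|x|\le n/2$.
Along the $p_x$ axis, the minimum is at $p_x=1-2|x|/(n+1)$.
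At that point every other partial derivative is at least $2d/(n+1)-2(n+1)>0$.
This gives at least $d/2-1$ spurious local minima.

\section{Summary and conclusions}

For Pauli observables, informational completeness implies neither strict completeness nor, unless $\mathsf{NP}=\mathsf{RP}$, efficient reconstruction.
A designed list needs a separate argument for tractability, such as a small RIP constant.
Our lists are worst-case constructions, and the guarantees for random lists are unaffected.

Three questions remain.
We do not know the least number of qubits for which Theorem~\ref{thm:sep}$(i)$ holds.
Our bounds on $\kappa_R$ come from compactness arguments, so the smallest RIP constant at which a Pauli list can fail to be strictly complete is undetermined.
Finally, we have not shown that $d^\varepsilon$ can be replaced by a constant in Theorem~\ref{thm:hard}.

\appendix
\section{Theory}

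\noindent\textbf{Notation.}
A block has $q$ qubits, with basis indexed by $G=\F_2^q$.
Up to known phases, its Pauli operators are the real matrices $W_{a,b}=X^aZ^b$, for $a,b\in G$.
Such a matrix is antisymmetric if $a\cdot b=1$, and symmetric otherwise.
The operators with a given $a$ form \emph{row} $a$.
By Fourier inversion, they span the matrix units $|z+a\rangle\langle z|$.
For a vector $\Phi$ with entries in a commutative algebra, write $P[\Phi]=\Phi^\top P\Phi$, so that
\[
W_{a,b}[\Phi]=\sum_{z\in G}(-1)^{b\cdot z}\,\Phi(z)\Phi(z+a).
\]
Translating $\Phi$ by an element of $G$ changes these values only by signs.

A \emph{string} is a tensor product of $K$ block Pauli operators.
The \emph{kernel} of a set $S$ of strings is the space of complex matrices orthogonal to $S$, and $\Pi_S$ is the orthogonal projection onto the span of $S$.
A \emph{null set} is a set $\Z$ of block Pauli operators that contains all the antisymmetric ones.
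We write $S_\Z$ for the set of strings with at least one factor in $\Z$.

\subsection{Two general lemmas}

The first lemma describes the low-rank part of the kernel of $S_\Z$.
It is proved in Appendix~\ref{app:struct}.

\begin{lemma}[Structure lemma]\label{lem:struct}
Let $H$ be a matrix of rank $r_0\ge1$ in the kernel of $S_\Z$.
Then there are a set $J$ of at most $r_0-1$ blocks, a commutative unital algebra $\A$ of $r_0\times r_0$ matrices, an $r_0\times|G|^{|J|}$ matrix $M$ of rank $r_0$, and vectors $\Phi_k\in\A^G$ for $k\notin J$, such that:
\begin{enumerate}
\item[(a)] fixing the row and column indices outside $J$ to be $z$ and $z'$ leaves the submatrix
\[
H_{z,z'}=M^\top\Big(\prod_{k\notin J}\Phi_k(z_k)\Phi_k(z'_k)\Big)M;
\]
\item[(b)] $P[\Phi_k]=0$ for all $P\in\Z$;
\item[(c)] the identity is a linear combination of the entries of each $\Phi_k$.
\end{enumerate}
\end{lemma}

The second lemma reduces the number of observables.

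\begin{lemma}[Padding]\label{lem:pad}
Let $S$ be a set of Pauli operators in dimension $d_0=2^{n_0}$, with $\|\Pi_SH\|_F\ge\mu\|H\|_F$ for all complex $H$ of rank at most $R$.
Draw $\lceil C_0Rd_0^2dn^6\rceil$ uniform Pauli observables on $n\ge n_0$ qubits.
Keep those whose factor on the first $n_0$ qubits is in $S$.
With probability at least $0.99$, the resulting list has $\kappa_R\le3/\mu^2$.
\end{lemma}

\begin{proof}
Let $\rank H\le R$ and $H'=(\Pi_S\otimes\mathrm{id})H$.
Applying the hypothesis to each $d_0\times d_0$ block gives $\mu\|H\|_F\le\|H'\|_F\le\|H\|_F$.
The map $\Pi_S$ is diagonal in the Pauli basis, so it is a linear combination of the $d_0^2$ Pauli conjugations.
Hence $\rank H'\le Rd_0^2$.
The data of $H$ on the kept list and the data of $H'$ on the full list have the same norm.
Apply Theorem~\ref{thm:liu} to $H'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}\label{app:sep}

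Let $w,\rho,Q$ be as in Section~\ref{sec:ex}.
Let $\Z$ consist of the Pauli operators with zero expectation in $w$.
Put $x_0=0$ and $x_i=e_i$ for $1\le i\le5$.
Besides the antisymmetric operators, $\Z$ contains all rows of weight at least $3$.
It also contains the ten operators $Z^b$ with $|b|=3$, whose signs split $x_0,\dots,x_5$ into two triples in all possible ways.

\begin{lemma}\label{lem:w}
If $\phi\in\C^{32}$ is nonzero and $P[\phi]=0$ for all $P\in\Z$, then $Q[\phi]\ne0$.
\end{lemma}

\begin{proof}
Translate so that $\phi(0)\ne0$.
The vanishing rows force any two points of the support to be at distance at most $2$.
So the nonzero support points have the form $x_i+x_j$, and any two of the pairs $\{i,j\}$ intersect.
These pairs either form a triangle or have a common element.

In the first case the support is the group $\{0,\,x_i+x_j,\,x_j+x_k,\,x_i+x_k\}$.
The splits into triples restrict to all four of its characters.
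The function $\phi^2$ is orthogonal to all of them, so $\phi=0$, a contradiction.

In the second case, a translation moves the support into $\{x_0,\dots,x_5\}$.
Every triple of the numbers $\phi(x_i)^2$ has the same sum as its complement.
So the six numbers have a common value $f\ne0$, and $Q[\phi]=2f$.
\end{proof}

Let $S$ consist of $S_\Z$ and the strings in which at most $R-1$ factors differ from $Q$.
Suppose that $H\ne0$ is in the kernel of $S$ and has rank at most $R$.
Apply Lemma~\ref{lem:struct}.
By (b) and (c), every unital homomorphism $\A\to\C$ sends $\Phi_k$ to a vector satisfying the hypothesis of Lemma~\ref{lem:w}.
So $Q[\Phi_k]$ lies in no maximal ideal, and it is invertible.
By (a), contracting $H$ with $Q$ on every block outside $J$ gives
\[
M^\top\Big(\prod_{k\notin J}Q[\Phi_k]\Big)M ,
\]
which is nonzero because $M$ has full row rank.
Thus some string that equals $Q$ outside $J$ is not orthogonal to $H$.
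That string is in $S$, a contradiction.
So the kernel of $S$ contains no nonzero matrix of rank at most $R$.

For $K=R=2$, the set $S$ is the list of Section~\ref{sec:ex}.
Together with \eqref{eq:twin}, this proves $(i)$.

For $(ii)$, take $K\ge R$, so that $I\notin S$.
Put $c_P=\tr(P\rho^{\otimes K})$.
At most $(1024K)^{R-1}$ strings in $S$ have $c_P\neq0$, and each of them has $|c_P|\le3^{R-1-K}$.
Fix $K$ so large that $\sum_{P\in S}|c_P|<1$.
Then
\[
\sigma=32^{-K}\Big(I+\sum_{P\in S}c_PP\Big)
\]
is a full-rank state with the same data as $\rho^{\otimes K}$.
The unit-norm matrices of rank at most $R$ form a compact set, so Lemma~\ref{lem:pad} applies with some $\mu>0$ depending only on $R$.
The padded list does not distinguish $\rho^{\otimes K}\otimes|0\rangle\langle0|$ from $\sigma\otimes|0\rangle\langle0|$.

Finally, a pure state minus a different state is traceless and has exactly one positive eigenvalue.
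Its normalized positive and negative parts are orthogonal states with equal data.
The first is pure, and the second is mixed by rank-one completeness.
\qed

\subsection{The hard instances}\label{app:inst}

\emph{From circuits to linear equations.}
Start from a circuit of AND and NOT gates with exactly one satisfying assignment.
Use variables $s_u\in\{\pm1\}$, with $s_0$ standing for ``true''.
Negation is a sign change.
For an AND gate with input literals $\ell,\ell'$, introduce an output $s_u$, an auxiliary variable $s_{u'}$, and the equation
\[
\ell+\ell'-2s_u-s_{u'}-s_0=0 .
\]
This equation determines both new variables, and it makes $s_u$ the conjunction.
Also equate the output literal with $s_0$.
The resulting homogeneous system $\mathcal E$ has exactly two sign solutions $\pm s^\star$, where $s_0^\star=1$.

Encode a sign by four amplitudes, indexed by $t\in\F_2^2=\{00,01,10,11\}$:
\[
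\alpha(+1)=(4,1,2,2),\qquad \alpha(-1)=(1,4,2,2).
\]
Let $\mathcal L$ be the linear system in unknowns $f_{u,t}$ that consists of
\begin{equation}\label{eq:L}
f_{u,10}=f_{u,11}=f_{0,10},\qquad 4(f_{u,00}+f_{u,01})=17f_{0,10}\qquad\text{for all }u,
\end{equation}
together with $\mathcal E$, in which $s_u$ is replaced by $f_{u,00}-f_{u,01}$.
It is solved by $f_{u,t}=\alpha_t(s_u^\star)^2$.

\emph{Slots.}
After multiplication by $4$, each equation of $\mathcal L$ is a sum of $O(1)$ terms of the form $\pm\sum_t(-1)^{\beta\cdot t}f_{u,t}$, with $\beta\in\F_2^2$.
We may append trivial equations, each a term minus itself.
List every equation eight times, and call each occurrence of a term a \emph{slot}.
Let $N$ be the number of slots, and $u(v)$ the variable of slot $v$.

The number of slots of each variable is a positive multiple of $8$.
Number them cyclically.
Matching each even position $p$ with $p+1$, with $p-1$, or with $p+3$ gives three disjoint perfect matchings on the slots.
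Their union is bipartite.
The first two form one cycle through the slots of each variable.

\emph{Addresses.}
A \emph{point} is a pair $i=(v,t)$.
Its address $x_i\in G$ consists of four registers.
Register $j$ holds a label $\lambda_j$ and a sign bit $\epsilon_j$.
Choose binary vectors $h_{e,0},h_{e,1},h_{e,2}$ for all matching edges $e$, so that any $18$ of them are linearly independent.
Columns of a BCH parity-check matrix achieve this with $O(\log N)$ bits.
\begin{itemize}
\item For $j\le3$, put $\lambda_j=h_{e,0}+t_1h_{e,1}+t_2h_{e,2}$, where $e$ is the edge of matching $j$ at $v$. The bit $\epsilon_j$ is the parity of the position of $v$.
\item The label $\lambda_4$ is the number of the listed equation that contains $v$. The sign $(-1)^{\epsilon_4}$ is the coefficient of $f_{u(v),t}$ in that slot.
\end{itemize}
Thus $q=O(\log N)$.
Let $B$ be the set of addresses.

Let $\omega_{v,t}\in(\F_2^3)^N$ have entry $(1,t)$ in slot $v$ and zero elsewhere.
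Addresses are affine in $t$, so a linear map sends each $\omega_i$ to $x_i$.
We claim that
\begin{equation}\label{eq:six}
\text{a sum of at most six $x_i$ vanishes only if the corresponding sum of the $\omega_i$ does.}
\end{equation}
Indeed, the labels $\lambda_1,\lambda_2$ force the sum of the $\omega_i$ to have equal entries at both ends of every edge of the first two matchings.
It is therefore constant on cycles of length at least $8$, while at most six of its entries are nonzero.

In particular, the addresses are distinct.
A difference of addresses from two different slots comes from just one unordered pair.
A nonzero difference within a slot comes from just two pairs, both in that slot.

\emph{The state and the null set.}
Define $\psi(x_{v,t})=\alpha_t(s^\star_{u(v)})$, and $\psi=0$ outside $B$.
Then $\|\psi\|_2^2=25N$.
Let $\Z$ consist of the antisymmetric operators and:
\begin{enumerate}
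\item[(Z1)] all rows $a\notin B+B$;
\item[(Z2)] all $Z^b$ with $b$ supported on one register and equal to $1$ on its sign bit;
\item[(Z3)] for each slot $v$, all $W_{a,b}$ with $a=x_{v,00}+x_{v,01}$ and $b\cdot(x_{v,00}+x_{v,10})=1$.
\end{enumerate}
The equations $P[\Phi]=0$ from (Z2) are equivalent to
\begin{equation}\label{eq:cell}
\sum_{z:\ \lambda_j(z)=\lambda}(-1)^{\epsilon_j(z)}\Phi(z)^2=0\qquad\text{for all $j$ and $\lambda$.}
\end{equation}
If $\Phi$ is supported on $B$, they say that $\Phi(x_{v,t})^2$ depends only on $(u(v),t)$ and solves $\mathcal L$.
For such $\Phi$, the equations from (Z3) say that
\begin{equation}\label{eq:plane}
\Phi(x_{v,00})\Phi(x_{v,01})=\Phi(x_{v,10})\Phi(x_{v,11})\qquad\text{for all }v.
\end{equation}
Hence $P[\psi]=0$ for all $P\in\Z$.

Call a vector \emph{admissible} if it is a translate of a vector $\phi$ that is supported on $B$, satisfies \eqref{eq:plane}, and has entries $\phi(x_{v,t})=\pm\alpha_t(s_{u(v)})$ for some $s\in\{s^\star,-s^\star\}$.
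The next lemma is proved in Appendix~\ref{app:rigid}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\A$ be a finite-dimensional commutative local $\C$-algebra.
Suppose that $\Phi\in\A^G$ has an invertible entry and that $P[\Phi]=0$ for all $P\in\Z$.
Then $\Phi=\xi\phi$ for some $\xi\in\A$ and some admissible $\phi$.
\end{lemma}

\emph{Known operators.}
A point $(v,t)$ is an \emph{anchor} if $t\in\{10,11\}$ or $u(v)=0$.
The value of $\psi$ at an anchor does not depend on the satisfying assignment.
Call the following block operators \emph{known}:
\begin{enumerate}
\item[(K1)] the identity and the elements of $\Z$;
\item[(K2)] all rows $x_i+x_{i'}$, for anchors $i,i'$ in different slots;
\item[(K3)] the operators $X^a$ with $a=x_{v,00}+x_{v,10}$, for which $X^a[\psi]=20$;
\item[(K4)] if $R>2$, the operators $Z^b$ with $b$ in a multiset $\mathcal B$ of size $O_R(q)$ such that $|\mathbb E_{b\in\mathcal B}(-1)^{b\cdot z}|<1/R$ for all $z\ne0$.
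\end{enumerate}
A random $\mathcal B$ works by Hoeffding's inequality, and it can be checked in time $\mathrm{poly}(N)$.
For (K1)--(K3), the value $P[\psi]$ can be computed from the circuit.
The values for (K4) are integers of modulus at most $25N$.
The reduction will try all $N^{O(\log N)}$ possibilities for them.

\begin{lemma}\label{lem:known}
\
\begin{enumerate}
\item[(a)] If admissible $\phi,\phi'$ satisfy $P[\phi]=P[\phi']$ for all known $P$, then $\phi'=\pm\phi$.
\item[(b)] On any set of at most $R$ elements of $G$, the known diagonal operators span all functions.
\item[(c)] Every non-diagonal $P\notin\Z$ has a \emph{partner} $P'$ such that $P[\psi]P'[\psi]$ can be computed from the circuit, and $P'[\phi]\ne0$ for all admissible $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the supports be $B+g$ and $B+g'$.
For each row $a$ in (K2), we have $\phi(z)\phi(z+a)=\phi'(z)\phi'(z+a)$ for all $z$.
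Each side is nonzero on exactly one pair $\{z,z+a\}$, so $g+g'\in\{0,a\}$.
There are several such rows, so $g=g'$, and we may take $g=0$.

At any two anchors in different slots, the ratios $\phi'/\phi$ have product $1$.
Since there are at least three slots, these ratios all equal one sign, which we may take to be $+1$.
The anchors of variable $0$ then show that $\phi$ and $\phi'$ encode the same $s$.
By \eqref{eq:plane}, in each slot the entries at $00$ and $01$ either both agree or are both negated.
Negation would reverse the value in (K3), which has the form $2(\pm8\pm2)\ne0$.

(b) For $R=2$, use the identity and the fact that the vectors $b$ in (Z2) span $G$.
For $R>2$, the Gram matrix of the vectors $((-1)^{b\cdot z})_{b\in\mathcal B}$, over at most $R$ elements $z$, is strictly diagonally dominant.

(c) Suppose that the row of $P$ is $x_i+x_j$, with $i,j$ in different slots.
Let $i\mapsto\bar i$ exchange $00$ and $01$ in each slot and fix the other points.
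Then $\psi(x_i)\psi(x_{\bar i})=4$.
Take $P'=X^{x_{\bar i}+x_{\bar j}}$.
The product $P[\psi]P'[\psi]$ is $\pm64$, with a sign determined by $P$.
The value $P'[\phi]$ is twice a product of two nonzero entries.

Otherwise the row of $P$ is a difference within a slot, and we take $P'=P$.
For admissible $\phi$, the value $|P[\phi]|$ is $16$ in row $x_{v,00}+x_{v,01}$, and it is $20$ or $12$ in the other two rows.
For $\phi=\psi$, it is unchanged when the amplitudes $4$ and $1$ are exchanged.
\end{proof}

\emph{The measurement.}
Take $K=2R^2$ and $d_0=2^{qK}=\mathrm{poly}(N)$.
Let $S$ consist of $S_\Z$ and the strings whose factors can be grouped into known operators and pairs $(P,P')$.
The hidden state is $\rho_0=(\psi\psi^\top/25N)^{\otimes K}$.
Its data on $S$ are rationals of $O(\log N)$ bits.
They can be computed in polynomial time from the circuit and the values for (K4).

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

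\begin{proposition}\label{prop:ker}
The kernel of $S$ contains no nonzero matrix of rank at most $R$.
\end{proposition}

\begin{proof}
Let $H$ be such a matrix, and apply Lemma~\ref{lem:struct}.
Write $\A$ as a product of local algebras $E_p\A$, where the $E_p$ are orthogonal idempotents that sum to the identity.
By Lemma~\ref{lem:struct}(c), $E_p\Phi_k$ has an invertible entry in $E_p\A$.
Lemma~\ref{lem:rigid} gives $E_p\Phi_k=\xi_{p,k}\phi_{p,k}$, with $\phi_{p,k}$ admissible.
Therefore
\begin{equation}\label{eq:dec}
H=\sum_pY_p\otimes\bigotimes_{k\notin J}\phi_{p,k}\phi_{p,k}^\top,
\qquad \sum_p\rank Y_p\le R,
\end{equation}
where $Y_p=M^\top E_p\prod_k\xi_{p,k}^2\,M$.
There are at most $R$ terms.

Suppose that two terms have different factors on fewer than $R$ blocks outside $J$.
Move those blocks into $J$ and add the two terms.
This preserves the form \eqref{eq:dec}, and it can happen at most $R-1$ times.
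We may therefore assume that $|J|\le R(R-1)$, that any two terms differ on at least $R$ blocks outside $J$, and that $Y_1\ne0$.

Choose distinct blocks $k_p\notin J$, one for each $p\ne1$, on which term $p$ differs from term $1$.
By Lemma~\ref{lem:known}(a), some known $P$ distinguishes $\phi_{p,k_p}$ from $\phi_{1,k_p}$.
The operator $P-P[\phi_{p,k_p}]\,I/(25N)$ has value zero on the first vector and nonzero value on the second.
Place it on block $k_p$.

On $J$, place any Pauli operators $P_k$ that are known or non-diagonal.
For each one that is not known, place its partner on an unused block.
There is room, because $2|J|+R-1\le K$.
Fill the remaining blocks with identities.
The resulting tensor product lies in the span of $S$.
It annihilates every term $p\ne1$, and each of its factors outside $J$ is nonzero on term $1$.
Hence
\begin{equation}\label{eq:Y}
\tr\Big(Y_1\bigotimes_{k\in J}P_k\Big)=0\qquad\text{whenever each $P_k$ is known or non-diagonal.}
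\end{equation}

Choose a nonzero entry $Y_1(z,z')$ for which $J'=\{k:z_k\ne z'_k\}$ is maximal.
Fix the row and column indices in $J'$ to those of this entry.
By maximality, the remaining submatrix is diagonal.
It has rank at most $R$, so it has at most $R$ nonzero entries.
By Lemma~\ref{lem:known}(b), a tensor product of linear combinations of known diagonal operators isolates the chosen entry among them.
The off-diagonal matrix units on $J'$ are combinations of non-diagonal Pauli operators.
So \eqref{eq:Y} gives $Y_1(z,z')=0$, a contradiction.
\end{proof}

Appendix~\ref{app:cond} makes this quantitative.

\begin{proposition}\label{prop:cond}
There is a constant $C$, depending only on $R$, such that $\|\Pi_SH\|_F\ge d_0^{-C}\|H\|_F$ for every instance and every $H$ of rank at most $R$.
\end{proposition}

We can now give the reduction.
Valiant and Vazirani \cite{vv} reduce satisfiability, in randomized polynomial time, to finding the satisfying assignment of a circuit that has exactly one.
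Fix a binary code with polynomial-time encoding and decoding that corrects a fraction $\eta>0$ of errors \cite{justesen}.
Extend the circuit so that $L$ distinct variables hold the codeword of its input.
Append enough trivial equations that each of these variables owns at least $N/(2L)$ slots.
The number $N$ stays polynomial in the size of the circuit.

Build $S$, and apply Lemma~\ref{lem:pad} with $\mu=d_0^{-C}$ and with $d$ a sufficiently large fixed power of $d_0$.
With probability at least $0.99$, the list satisfies $m\le d^{1+\varepsilon}$ and $\kappa_R\le d^\varepsilon$.
Run the supposed algorithm on the data of $\rho_\star=\rho_0\otimes|0\rangle\langle0|$.

Let $p$ and $\widehat p$ be the real parts of the diagonals of the reductions of $\rho_\star$ and $\widehat\rho$ to the first block.
If the algorithm succeeds, then $\|p-\widehat p\|_1\le c$.
For a codeword variable $u$, the quantity
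\[
\sum_{v:\ u(v)=u}\big(p(x_{v,00})-p(x_{v,01})\big)
\]
has sign $s_u^\star$ and modulus at least $3/(10L)$.
Replacing $p$ by $\widehat p$ therefore changes the sign for at most $10cL/3$ such variables.
With $c=\eta/4$, decoding returns the satisfying assignment.

For $R=2$, this is a polynomial-time procedure.
For $R>2$, repeat it for every possible value of the data for (K4).
Stop each run at its time bound, and test each candidate on the circuit.
This takes time $N^{O(\log N)}$.
\qed

\subsection{Proof of Lemma \ref{lem:struct}}\label{app:struct}

The Pauli expansion of $H$ contains only strings whose factors are all symmetric.
So $H$ is invariant under transposition of any one block.
In particular it is complex symmetric, and $H=F^\top F$ for a matrix $F$ with $r_0$ independent rows.
For a tuple $u=(u_1,\dots,u_K)$ of block vectors, put $\pi(u)=F(u_1\otimes\dots\otimes u_K)$.
These vectors span $\C^{r_0}$, and
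\begin{equation}\label{eq:swap}
\pi(u)^\top\pi(u')\ \text{ is unchanged when $u_k$ and $u'_k$ are exchanged.}
\end{equation}

\emph{Choice of $J$.}
Let $\V_J(\ell)$ be the span of the $\pi(u)$ for which $u$ agrees with the tuple $\ell$ outside $J$.
Put $r(J)=\max_\ell\dim\V_J(\ell)$, so that $r(\emptyset)=1$.
Add blocks to $J$ one at a time, as long as some addition increases $r(J)$.
At the end, $|J|\le r_0-1$ and $r(J\cup\{k\})=r(J)$ for every $k$.

Fix $\ell$ attaining $r(J)$.
A suitable minor gives a polynomial $\Delta$, with $\Delta(\ell)\ne0$, whose nonvanishing at a tuple implies that the tuple attains $r(J)$.
Suppose that two tuples attaining $r(J)$ differ only on block $k$.
Their spaces $\V_J$ lie in a common space $\V_{J\cup\{k\}}$ of dimension at most $r(J)$, so they are equal.

For any tuple $u$, let $\ell^{(i)}=(u_1,\dots,u_i,\ell_{i+1},\dots,\ell_K)$.
The product $\prod_i\Delta(\ell^{(i)})$ is a polynomial in $u$, and it is nonzero at $u=\ell$.
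Wherever it is nonzero, $\pi(u)\in\V_J(u)=\V_J(\ell)$.
Since $\pi$ is polynomial, this membership holds for all $u$.
Thus $\V_J(\ell)=\C^{r_0}$.
Let $M$ be obtained from $F$ by inserting $\ell_k$ on every block outside $J$.
It has rank $r_0$.

\emph{The algebra.}
For $k\notin J$ and a block vector $e$, define a matrix $A_k(e)$ by
\[
A_k(e)\,\pi(u)=\pi(u[k\to e])\qquad\text{whenever }u_k=\ell_k,
\]
where $u[k\to e]$ has $e$ in position $k$.
The vectors $\pi(u)$ on the left span $\C^{r_0}$.
If also $u'_k=\ell_k$, then \eqref{eq:swap} gives
\[
\pi(u[k\to e])^\top\pi(u')=\pi(u)^\top\pi(u'[k\to e]).
\]
So every linear relation among the $\pi(u)$ also holds among the $\pi(u[k\to e])$.
Hence $A_k(e)$ is well defined, symmetric and linear in $e$, and $A_k(\ell_k)=I$.

For $k\ne k'$, the matrices $A_k(e)$ and $A_{k'}(e')$ commute, because the two substitutions commute on the vectors that span $\V_J(\ell)$.
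For $k=k'$, apply \eqref{eq:swap} to $\pi(u[k\to e])^\top\pi(u'[k\to e'])$.
It gives $A_k(e)A_k(e')=A_k(e')A_k(e)$.

Let $\A$ be the unital algebra generated by these matrices, and put $\Phi_k(z)=A_k(|z\rangle)$.
Substituting one block at a time gives (a), and $A_k(\ell_k)=I$ gives (c).
For (b), contract $H$ with $P\in\Z$ on block $k$ and with $\ell_{k'}\ell_{k'}^\top$ on the other blocks outside $J$.
The result is zero, and it equals $M^\top P[\Phi_k]M$.
Since $M$ has full row rank, $P[\Phi_k]=0$.
\qed

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

\emph{The support.}
Let $\Omega$ be the set of $z$ with $\Phi(z)$ invertible.
By (Z1),
\begin{equation}\label{eq:clique}
z\in\Omega\ \text{ and }\ \Phi(z')\ne0\quad\Longrightarrow\quad z+z'\in B+B .
\end{equation}
Fix $g\in\Omega$.
The non-invertible elements of $\A$ form an ideal.
So for each $j\le3$, equation \eqref{eq:cell} gives an element $g_j\in\Omega$ with $g_j\ne g$ and $\lambda_j(g_j)=\lambda_j(g)$.
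By \eqref{eq:clique} and the definition of $\lambda_j$, we have $g+g_j=x_{v,t}+x_{v',t}$ for some edge $\{v,v'\}$ of matching $j$ and some $t$.
This assigns a pair of points to each $j$.

For $j\ne j'$, the sum $g_j+g_{j'}$ lies in $B+B$.
By \eqref{eq:six}, the sum of the four corresponding $\omega_i$ is supported on at most two slots.
The two matching edges are distinct, so the two pairs share a point.
The three edges cannot form a triangle, so all three pairs share one point $i_0$.
After translating by $g+x_{i_0}$, the set $\Omega$ contains the addresses of points $i_0,\dots,i_3$ in four different slots.

Now suppose that $\Phi(z)\ne0$.
By \eqref{eq:clique}, $z=x_{i_0}+x_i+x_{i'}$ for some points $i,i'$.
Put $\omega=\omega_{i_0}+\omega_i+\omega_{i'}$.
By \eqref{eq:clique} and \eqref{eq:six}, each $\omega+\omega_{i_j}$ is supported on at most two slots.
The support of $\omega$ has at most three slots, so it misses the slot of some $i_j$.
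Hence $\omega$ is supported on at most one slot.
The first coordinates of its entries sum to $1$, so $\omega=\omega_{v,t}$ for some point, and $z\in B$.

\emph{The values.}
The squares $f_{u(v),t}=\Phi(x_{v,t})^2$ are now well defined and solve $\mathcal L$.
Fix a slot $v_0$ of variable $0$, and put $\xi=\Phi(x_{v_0,10})/2$.
By \eqref{eq:L} and \eqref{eq:plane},
\[
f_{u,10}=f_{u,11}=4\xi^2,\qquad f_{u,00}+f_{u,01}=17\xi^2,\qquad f_{u,00}f_{u,01}=16\xi^4 .
\]
If $\xi$ were not invertible, all entries of $\Phi$ would vanish in the residue field, contrary to the hypothesis.
So $\xi$ is invertible.

The two factors of $(f_{u,00}-\xi^2)(f_{u,00}-16\xi^2)=0$ differ by an invertible element.
Since $\A$ is local, one factor is invertible and the other is zero.
Thus $f_{u,t}=\xi^2\alpha_t(s_u)^2$ for some signs $s_u$.
These signs solve $\mathcal E$, so $s=\pm s^\star$.
The same argument, applied to a difference of squares, gives $\Phi(x_{v,t})=\pm\xi\alpha_t(s_{u(v)})$.
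Hence $\xi^{-1}\Phi$ is admissible.
\qed

\section{Conditioning}\label{app:cond}

We prove Proposition~\ref{prop:cond} by running the proof of Proposition~\ref{prop:ker} over a field in which superpolynomially small numbers are zero.

If the proposition fails, then for every $\nu\in\mathbb N$ there are an instance of dimension $d_\nu$ and a matrix $H_\nu$ of rank at most $R$ with
\[
\|H_\nu\|_F=1,\qquad \|\Pi_{S_\nu}H_\nu\|_F<d_\nu^{-\nu}.
\]
Fix a nonprincipal ultrafilter on $\mathbb N$, and let ``almost all'' refer to it.
Call a sequence of numbers or arrays \emph{moderate} if, for some $C$, its norm is at most $d_\nu^C$ for almost all $\nu$.
Call it \emph{negligible} if, for every $C$, its norm is at most $d_\nu^{-C}$ for almost all $\nu$.

Let $\K$ be the ring of moderate complex sequences modulo negligible ones.
It is a field of characteristic zero, because a sequence that is not negligible has a moderate inverse.
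It is algebraically closed, because a monic polynomial with moderate coefficients has moderate roots.

An index, such as a basis state, a slot or a Pauli operator, now means a sequence of indices.
A moderate array then has entries in $\K$.
We use two facts.
\begin{enumerate}
\item[(T1)] All our arrays have size polynomial in $d_\nu$.
Selecting the largest entry for each $\nu$ shows that a moderate array is negligible exactly when all its entries vanish in $\K$.
So identities that hold at every index may be summed with moderate coefficients.
This covers Fourier inversion and all contractions.
\item[(T2)] A moderate integer sequence vanishes in $\K$ only if it is zero for almost all $\nu$.
\end{enumerate}
Over $\K$, the matrix $H=(H_\nu)$ is nonzero, has rank at most $R$, and is orthogonal to every string in $S$.
We check the three arguments in turn.

\emph{Lemma~\ref{lem:struct}.}
The matrix $H$ is a symmetric bilinear form of rank $r_0\le R$ on the $\K$-space of moderate vectors modulo negligible ones.
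Choose $r_0$ vectors $y_j$ that are orthonormal for this form, and let $F$ have rows $(Hy_j)^\top$.
Then $F$ is moderate and $H=F^\top F$.
Its rows are independent, so its columns span $\K^{r_0}$ by (T1).
The choice of $J$ and the construction of the $A_k(e)$ use only multilinearity and the fact that the field is infinite.

Each $A_k(e)$ is computed from $r_0$ fixed tuples by inverting one $r_0\times r_0$ matrix over $\K$.
So $\Phi_k$ is a moderate array, and (a)--(c) hold, with $\sum_z\ell_k(z)\Phi_k(z)=I$ in (c).
The algebra $\A$ is finite-dimensional over $\K$, so it is a product of local algebras.
Each residue map extends to a $\K$-linear functional on $r_0\times r_0$ matrices.
The residues of the entries of $\Phi_k$ therefore form a moderate vector.
By (c) and (T1), that vector has a nonzero entry.

\emph{Lemma~\ref{lem:rigid}.}
The elements $g_j$ exist by (T1), applied to the residues in \eqref{eq:cell}.
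The rest of the support argument involves boundedly many indices at a time, and its combinatorics holds for each $\nu$.
Equality of the squares along a cycle of slots follows by telescoping and (T1).

For each $\nu$, define every $s_u$, and the sign of every entry, by choosing the nearer of the two candidate values.
At every index one candidate is correct over $\K$, so the nearer one is correct.
By (T1), $\Phi=\xi\phi$ for a sequence $\phi$ of integer vectors.
Apply (T2) to the largest residual of $s$ in $\mathcal E$, and to that of $\phi$ in \eqref{eq:plane}.
It follows that $\phi$ is exactly admissible for almost all $\nu$.

\emph{Proposition~\ref{prop:ker}.}
Lemma~\ref{lem:known} applies for each $\nu$.
The nonzero values supplied by its parts (a) and (c) are integers, so they are nonzero in $\K$ by (T2).
The final diagonal submatrix has at most $R$ nonzero entries over $\K$, and the rest of it is negligible by (T1).
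The coefficients that isolate one entry come from inverting $\pm1$ matrices of size at most $R$, so they are bounded.

We obtain $H=0$ over $\K$, which contradicts $\|H_\nu\|_F=1$.
\qed

\end{document}
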